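# Solving the Cross Moment Model in Nearly Cubic Arithmetic Time for Every Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cross moment model (CMM) predicts choices among $n$ alternatives from the mean and covariance of their utilities. Mishra, Natarajan, Tao, and Teo proved that its value and choice probabilities are given by a semidefinite program with $\Theta(n^3)$ variables. We solve this program to within $\varepsilon\sigma$ in objective value, where $\sigma$ is the largest standard deviation of a utility difference, in an expected $n^3\log^{O(1)}(n/\varepsilon)$ exact real operations. With fast matrix multiplication, $n^3$ becomes $n^{2.545}$. The bounds hold for every mean and every covariance matrix, including singular ones.

For positive definite covariance, the choice probabilities are obtained with polylogarithmic dependence on both the accuracy and the condition number. We also show that any algorithm with a smaller exponent than three, and polylogarithmic dependence on the accuracy, yields subcubic Boolean matrix multiplication.

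**Index Terms**—Cross moment model (CMM), determinant maximization, semidefinite optimization.

## I. INTRODUCTION

Suppose that a consumer picks the best of $n$ alternatives with random utilities $U_1,\dots,U_n$. The analyst knows only their mean vector $\mu$ and covariance matrix $\Sigma$. The cross moment model (CMM) bases its prediction on a distribution attaining
$$Z=\sup\Big\{\mathbb E\max_i U_i:\ \mathbb EU=\mu,\ \operatorname{Cov}U=\Sigma\Big\}.\tag{1}$$
Mishra et al. [1, Proposition 1] showed that a semidefinite program gives both $Z$ and the choice probabilities of an optimal distribution. Its dual had been studied by Boyle and Lin [2]. The program has $n$ matrix variables of order $n+1$, which limits the size of the choice sets that can be treated.

Two later results reduce this burden. Natarajan and Teo [3] gave a formulation with a single matrix of order $O(n)$. For $\Sigma\succ0$, Ahipaşaoğlu, Li, and Natarajan [4] expressed $Z$ as the maximum of a strongly concave function on the simplex, and obtained a gradient method with local linear convergence. Theirs is the work closest to the present paper. Each gradient needs a matrix square root, and the convergence rate depends on the data. This dependence matters for CMM, since alternatives built from shared components have singular or nearly singular covariance matrices.

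General methods of high accuracy avoid this dependence at the cost of extra powers of $n$. A cutting plane method [5] applied to the formulation of [4] takes about $n$ gradients, or $n^4$ operations with ordinary matrix multiplication. Interior point methods for related ellipsoid problems take about $\sqrt n$ factorizations, or $n^{3.5}$ operations [6]. Even the recently announced matrix multiplication exponent $9/4$ [7] lowers the cost of $\sqrt n$ factorizations only to about $n^{2.75}$. For recent progress on general semidefinite programs, see [8], [9].

In this paper, we solve (1) to high accuracy for arbitrary $\mu$ and $\Sigma\succeq0$, by a randomized algorithm in exact real arithmetic. Up to logarithmic factors, its expected cost is $n^3$ with ordinary multiplication, which is the cost of one gradient in [4]. With fast rectangular multiplication [10], the cost is $n^{2.545}$. We know of no earlier bound for CMM that matches either figure.

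The algorithm reduces a duality gap by solving about $\sqrt n$ quadratic models, each of which differs from the last in rank one. Because the models decrease pointwise, their solutions move little in total. This one fact controls both the number of models and the cost of solving them. We borrow the use of a monotone energy from [11], optimistic prediction from [12], random sketches of matrix weights from [13], and lazy inverse updates with dyadic accounting from [14]–[16].

Section II states the main result and reduces it to a determinant problem. Section III gives examples, including the reduction behind the lower bound. Section IV solves the determinant problem, and Section V concludes.

## II. CROSS MOMENT MODEL

The theorem of [1] states that
$$Z=\max\left\{\sum_k (z_k)_k:\ \sum_k\begin{pmatrix}X_k&z_k\\ z_k^T&x_k\end{pmatrix}=\begin{pmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{pmatrix},\ \begin{pmatrix}X_k&z_k\\ z_k^T&x_k\end{pmatrix}\succeq0\right\},\tag{2}$$
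and that an optimal $x$ is the vector of choice probabilities of some optimal distribution.

We write $\mathcal S$ for the probability simplex in $\mathbb R^n$, $u$ for its center, and $|\cdot|$ for the Euclidean norm. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product. The Frobenius, nuclear, Schatten-$q$, and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_q$, and $\|\cdot\|_{\rm op}$. Put $\sigma^2=\max_{i,k}\operatorname{Var}(U_i-U_k)$. We exclude the trivial case $\sigma=0$.

An *operation* is an exact real arithmetic operation, comparison, square root, logarithm, exponential, or coin toss. Let $p=\lceil\sqrt n\rceil$. Let $\mathcal M=\mathcal M(n)\ge n^2$ be a nondecreasing bound on the cost of a matrix product whose three dimensions are $n,n,p$ in any order. Ordinary multiplication gives $\mathcal M=O(n^{5/2})$, and [10, Table 3] gives $\mathcal M=O(n^{2.045})$. Working with blocks of width $p$, we can multiply matrices of order $O(n)$, factor positive semidefinite ones, and invert positive definite ones in $O(p\mathcal M)$ operations.

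We use the concave formulation of [4], and include a derivation that covers singular $\Sigma$. Write $\Sigma=AA^T$, where $A$ has full column rank $d$ and rows $a_i^T$. For $x\in\mathcal S$, define
$$\bar a=A^Tx,\qquad C(x)=\sum_i x_i(a_i-\bar a)(a_i-\bar a)^T,\qquad f(x)=\mu^Tx+\operatorname{tr}C(x)^{1/2}.$$
Note that $\operatorname{tr}C(x)\le\sigma^2$. Every admissible $U$ equals $\mu+A\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=I$. For a bounded random vector $V$, the Cauchy–Schwarz inequality in an eigenbasis of $\operatorname{Cov}V$ gives
$$\mathbb E\,\xi^TV\le\operatorname{tr}(\operatorname{Cov}V)^{1/2}.\tag{3}$$
Thus $\mathbb EU_K\le f(x)$ for every random index $K$ with law $x$.

Conversely, draw $K$ with law $x$ and an independent standard normal vector $\zeta$. With $C=C(x)$ and $C^\dagger$ its pseudoinverse, set
$$U=\mu+A\big[(C^\dagger)^{1/2}(a_K-\bar a)+(I-CC^\dagger)\zeta\big].\tag{4}$$
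This vector has the prescribed moments, and $\mathbb EU_K=f(x)$. Its moments on the events $\{K=k\}$ are feasible in (2), with objective value $f(x)$. Hence $Z=\max_{\mathcal S}f$, and the maximizers of $f$ are exactly the optimal vectors $x$ in (2).

**Proposition 1:** There is a randomized algorithm that, given $\mu\in\mathbb R^n$, $\Sigma\succeq0$, and $0<\varepsilon<1/2$, returns $x\in\mathcal S$ and $\hat Z$ with
$$f(x)\ge Z-\varepsilon\sigma,\qquad|\hat Z-Z|\le\varepsilon\sigma.$$
The output is always correct. The expected number of operations is
$$O\big(\sqrt n\,\mathcal M\,\log^{O(1)}(n/\varepsilon)\big),$$
with constants independent of $\mu$ and $\Sigma$. The factor $\sqrt n\,\mathcal M$ is $O(n^3)$ with ordinary multiplication and $O(n^{2.545})$ with fast multiplication.

*Proof:* We reduce to Proposition 3 of Section IV. Scale and translate so that $\sigma=1$ and $\mu_1=\max_i\mu_i=0$.

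Delete every alternative with $\mu_i<-n/\varepsilon$. Since $(s-b)^+\le s^2/(4b)$ for $b>0$, each deleted alternative has $\mathbb E(U_i-U_1)^+\le\varepsilon/(4n)$. Thus $Z$ falls by at most $\varepsilon/4$. If one alternative remains, we are done. Otherwise, factor the remaining covariance matrix as above.

For $0\le s\le1$, the function $g(v)=e^v\log(1+s^2e^{-2v})$ satisfies
$$\int_{\mathbb R}g=\pi s,\qquad 0\le g(v)\le4e^{-|v|/2}\quad(v\in\mathbb R).$$
It is analytic for $|\operatorname{Im}v|<\pi/4$. In that strip $|g(v)|\le\sqrt2\,g(\operatorname{Re}v)$, because $|\log(1+z)|\le\sqrt2\log(1+|z|)$ when $\operatorname{Re}z\ge0$.

We apply the following bound [17, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}v|<b$, tends uniformly to zero at infinity there, and has absolute integral at most $M$ on each horizontal line. Then its trapezoidal sum with step $h$ has error at most $2M/(e^{2\pi b/h}-1)$.

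Take $1/h=O(\log(n/\varepsilon))$, and keep the nodes $t_j=e^{jh}$ with $|jh|\le O(\log(n/\varepsilon))$. With $w_j=ht_j/\pi$ and suitable absolute constants, we obtain
$$\Big|s-\sum_jw_j\log(1+s^2/t_j^2)\Big|\le\frac{\varepsilon}{8n}\qquad(0\le s\le1).\tag{5}$$
There are $O(\log^2(n/\varepsilon))$ nodes, and $\sum_jw_j\le(n/\varepsilon)^{O(1)}$.

Now put
$$b_i=\begin{pmatrix}1\\a_i\end{pmatrix},\qquad M_j(x)=\begin{pmatrix}0&0\\0&t_j^2I\end{pmatrix}+\sum_ix_ib_ib_i^T.$$
A Schur complement gives $\det M_j(x)=\det(C(x)+t_j^2I)$ on $\mathcal S$. Applying (5) to the eigenvalues of $C(x)^{1/2}$ shows that
$$\tilde f(x)=\mu^Tx+\sum_jw_j\big(\log\det M_j(x)-2d\log t_j\big)$$
is uniformly within $\varepsilon/8$ of $f$. Proposition 3 maximizes $\tilde f$ to within $\varepsilon/4$ at the stated cost. The resulting $x$ has $f(x)\ge Z-3\varepsilon/4$ for the original $Z$. Return $x$ and $\hat Z=\tilde f(x)$. ∎

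### A. Accuracy of the Choice Probabilities

**Corollary 1:** Let $x$ be the output of Proposition 1.

(a) Every optimal $x^*$ in (2) satisfies $(x-x^*)^T\Sigma(x-x^*)\le4\varepsilon\sigma^2$. If $\Sigma\succ0$ has condition number $\kappa$, the unique $x^*$ is therefore found within distance $\delta<1$ in an expected $O(\sqrt n\,\mathcal M\log^{O(1)}(n\kappa/\delta))$ operations.

(b) Suppose only that $\operatorname{Var}(U_i-U_k)\ge v>0$ for all $i\ne k$. Under distribution (4), $K$ is the unique best alternative with probability at least $1-8\varepsilon\sigma^2/v$.

*Proof:* If $0\preceq D\preceq C\preceq\sigma^2I$, then
$$\operatorname{tr}(C-D)^{1/2}\le\operatorname{tr}C^{1/2}-\operatorname{tr}D/(2\sigma).\tag{6}$$
For $C\succ0$ this follows from concavity, since the gradient is $C^{-1/2}/2$. The singular case follows by continuity.

For (a), let $\bar x=(x+x^*)/2$ and $b=A^T(x-x^*)$. Then $(C(x)+C(x^*))/2=C(\bar x)-bb^T/4$. Concavity and (6) give
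$$Z-\varepsilon\sigma/2\le f(\bar x)-|b|^2/(8\sigma)\le Z-|b|^2/(8\sigma).$$
For the second assertion, use $\sigma^2\le2\lambda_{\max}(\Sigma)$ and take $\varepsilon=\delta^2/(8\kappa)$.

For (b), let $K'$ be a best alternative, chosen different from $K$ whenever possible. Let $\bar x$ be the average of their laws, and put $D=\mathbb E(a_K-a_{K'})(a_K-a_{K'})^T$. The vector $(a_K+a_{K'})/2$ has covariance $C(\bar x)-D/4$. By (3) and (6),
$$Z-\varepsilon\sigma\le\tfrac12\mathbb E(U_K+U_{K'})\le Z-\operatorname{tr}D/(8\sigma).$$
Finally, $\operatorname{tr}D\ge v\,\mathbb P(K\ne K')$. ∎

## III. EXAMPLES

*Example 1: Route Choice:* Let the alternatives be distinct simple paths, and let the arc costs be uncorrelated with variances at least $v>0$. The matrix $\Sigma$ is singular whenever there are more paths than arcs. Proposition 1 applies unchanged. Two paths differ in some arc, so Corollary 1(b) applies too. The output is within $8\varepsilon\sigma^2/v$, in total variation, of the choice probabilities of the nearly optimal distribution (4).

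*Example 2: Random Walk:* For a walk with uncorrelated steps of unit variance, $\Sigma_{ik}=\min(i,k)$. The condition number grows like $n^2$. By Corollary 1(a), this affects only the logarithmic factor in the cost of the choice probabilities.

*Example 3: Triangle Detection:* We adapt an idea that Musco et al. [18] used for matrix norms. Take a graph on $N$ vertices with adjacency matrix $H$ and degrees $d_i$. Put
$$\delta=N^{-5}/16,\qquad T=(I+\delta H)^{1/2},\qquad\mu_i=\sqrt N\delta^2d_i/16.$$
Consider the $2N$ utilities $\mu_i\pm(T\xi)_i$. Their covariance matrix has blocks $\pm(I+\delta H)$, so it can be written down in $O(N^2)$ operations. Also $\sigma\le2$.

Let $g_i=\mu_i+\sqrt N\,T_{ii}/2$. Evaluating $f$ at the uniform vector, and using $|(T\xi)_i|\le\sqrt N\,T_{ii}/2+\xi^TT\xi/(2\sqrt N)$, we get
$$\frac1N\sum_ig_i\le Z-\frac{\operatorname{tr}T}{2\sqrt N}\le\max_ig_i.$$
The binomial series gives $T_{ii}=1-\delta^2d_i/8+\delta^3(H^3)_{ii}/16$, with error at most $(\delta N)^4$. Put
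$$Z_0=\sqrt N-\frac{\delta^2\sum_id_i}{16\sqrt N},\qquad\beta=\frac{\delta^3}{16\sqrt N}.$$
If the graph has no triangle, then $Z\le Z_0+\beta$. Otherwise $\operatorname{tr}H^3\ge6$, and $Z\ge Z_0+5\beta$.

Thus computing $Z$ with $\varepsilon=n^{-O(1)}$ detects triangles. By [19], triangle detection with exponent below three gives Boolean matrix multiplication with exponent below three. Any improvement of the cubic exponent in Proposition 1 therefore yields a subcubic Boolean matrix multiplication algorithm.

## IV. DETERMINANT MAXIMIZATION PROBLEM

Throughout this section, $\rho(s)=s-\log(1+s)$ for $s>-1$. We use the elementary inequalities
$$s\le2\rho(s)+1,\qquad\frac{s^2}{2+s}\le2\rho(s),\qquad\min\{1,\log^2(1+s)\}\le3\rho(s),\tag{7}$$
as well as $\rho(s)\le s^2$ for $s\ge-1/2$.

### A. A Decreasing Sequence of Quadratic Problems

Let $Q$ be a convex quadratic, and put $\Phi(y)=Q(y)-\sum_i\log y_i$ for positive $y\in\mathcal S$. The *gap* of $y$ is $\Phi(y)-\min\Phi$. A *residual* of $y$ is a vector with entries $e_i=y_i(\partial_i\Phi(y)-\lambda)$, for some scalar $\lambda$.

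By convexity of $Q$, a relative displacement $v$ within $\mathcal S$ changes $\Phi$ by at least $\sum_i(e_iv_i+\rho(v_i))$. If $\max_i|e_i|\le1/2$, this is at least $-\sum_i\rho(e_i)$, so the gap is at most $|e|^2$.

Call $y$ *centered* if it has a residual with $|e|\le1/2$. A centered point has gap at most $1$ and satisfies
$$\nabla Q(y)^T(y-y')=\sum_i(1+e_i)(1-y_i'/y_i)\le2n\qquad(y'\in\mathcal S).\tag{8}$$

Define the metric $d(y,z)$ by $d(y,z)^2=\sum_i\min\{1,\log^2(y_i/z_i)\}$. If $y^*$ minimizes $\Phi$, the gap of $y$ is at least $\sum_i\rho(y_i/y_i^*-1)$. By (7) and the triangle inequality,
$$d(y,z)^2\le12g\quad\text{whenever $y$ and $z$ have gap at most $g$.}\tag{9}$$

**Proposition 2:** Let $Q_0\ge Q_1\ge\dots\ge Q_p$ be convex quadratics, revealed one at a time. Suppose that consecutive Hessians differ in rank at most one, and that $0\le Q_t\le B$ on $\mathcal S$. Put $\Phi_t=Q_t-\sum_i\log y_i$. Suppose we are given $y^0\in\mathcal S$ with $\min_iy_i^0\ge1/B$ and $\Phi_0(y^0)\le P$.

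Then a deterministic algorithm finds a centered point for each $\Phi_t$ before $Q_{t+1}$ is revealed, at total cost
$$O\big((p+P/p)\,\mathcal M\,\log^{O(1)}(nBP)\big).$$

*Proof:* Fix $a=10^{-3}$. For the current quadratic $Q$, we store positive numbers $k_i$ and the inverse of
$$\mathcal K=\begin{pmatrix}\nabla^2Q+\operatorname{Diag}(k)&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}.$$
By the Woodbury identity, a change of rank $l$ costs $O((1+l/p)\mathcal M)$.

*Step 1: A local improvement.* Suppose $z$ has gap $g\le p+1$, and
$$\kappa_i:=z_i^2k_i\in[1+2a,1+8a]\quad\text{for all }i.\tag{10}$$
We replace the logarithm by a function that is exactly quadratic near $z_i$. Write $y_i=z_i(1+v_i)$, and let $\bar v$ denote $v$ clipped to $[-a,a]$. Define
$$\psi_i(v)=\bar v\,\big(\kappa_i(1+\bar v)-1\big),\qquad\beta_i'(v)=\frac{\psi_i(v)-1}{1+v},\qquad\beta_i(0)=0.$$
Direct calculation from (10) gives three properties:

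- $\psi_i(v)$ has the sign of $v$, and $|\psi_i(v)|\le10a|\bar v|$.
- $\beta_i'(v)=\kappa_iv-1$ for $|v|\le a$.
- $(1+v)^2\beta_i''(v)\in[0.98,1.02]$ for $v\ne\pm a$, and $\beta_i'$ is continuous.

Let $\tilde\Phi(v)=Q(y)-\sum_i\log z_i+\sum_i\beta_i(v_i)$. The first property gives $\tilde\Phi(v)\ge\Phi(y)$, with equality at $v=0$. If $\tilde\Phi(v)\le\tilde\Phi(0)$, then $y$ has gap at most $g$. Since $|\bar v_i|\le2\min\{1,|\log(1+v_i)|\}$, inequality (9) gives
$$\sum_i\bar v_i^2\le48g.\tag{11}$$

Starting at $v=0$, apply the following Newton method on $z^Tv=0$. Use the exact Hessian of $Q$. For $\beta_i$, use the curvature $\tau_i=\kappa_i$ if $|v_i|\le a$, and $\tau_i=(1+v_i)^{-2}$ otherwise. If $h$ is the Newton direction, put
$$\ell^2=\sum_i\frac{h_i^2}{(1+v_i)^2},\qquad\alpha=\min\{1,a/\ell\},$$
and move to $v+\alpha h$. Stop after the first step with $\alpha=1$.

Along a step, $\beta_i''/\tau_i\in[0.9,1.1]$. Hence $\tilde\Phi$ decreases by at least $0.4\alpha\ell^2$, which is at least $0.4a^2$ except in the last step. The total decrease is at most $g$, so there are $O(p)$ steps.

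In the last step $\ell\le a$, and the linearization error of $\beta_i'$ is at most $0.1\tau_i|h_i|$. The Newton equation therefore gives a residual for $\Phi$, at the final point, of the form $e_i=-\psi_i(v_i)+e_i'$ with $|e'|\le a$. By (11),
$$\max_i|e_i|\le1/2,\qquad|e|\le0.07\sqrt g+a.\tag{12}$$

To count operations, take the numbers $z_i(v_i+h_i)$ as the unknowns of the Newton system. At $v=0$ its matrix is $\mathcal K$, and it is solved in $O(n^2)$ operations. Later systems differ only in the diagonal entries and right-hand sides with $|v_i|>a$. By (11), there are $O(p)$ such indices. Each later system thus costs $O(np+p^3)$ by the Woodbury identity, and the whole improvement costs $O(n^2)$.

*Step 2: Centering.* Suppose $z$ has gap at most $p+1$, and
$$z_i^2k_i\in[1+4a,1+6a]\quad\text{for all }i.\tag{13}$$
Repeat Step 1. By (12), a gap $g$ becomes at most $g/100+2a^2$, and $O(\log n)$ repetitions give a centered point.

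Before each repetition, restore (10) by temporarily changing the offending $k_i$. The logarithm of each offending coordinate has moved by at least $a/2$ from $\log z_i$. By (9), there are $O(p)$ such coordinates. The total cost is $O(\mathcal M\log n)$.

An *attempt* runs this procedure with the operation budget just derived, and then tests whether the result is centered. The test costs $O(n^2)$, with $\lambda$ chosen by least squares. An attempt succeeds whenever the initial gap is at most $p+1$.

*Step 3: Following the sequence.* Put
$$Q_{-1}(y)=Q_0(y)+\tfrac12\big(\nabla\Phi_0(y^0)^T(y-y^0)\big)^2.$$
Convexity shows that $y^0$ has gap at most $1/2$ for $\Phi_{-1}$. The affine function being squared is at most $5B$ in absolute value on $\mathcal S$. Indeed, the barrier contributes at most $B$, and a quadratic with values in $[0,B]$ on $[0,1]$ has derivative at most $4B$ in absolute value at zero.

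Interpolate linearly to define $\Phi_s$ for $s\in[-1,p]$. Then $\phi(s)=\min\Phi_s$ is nonincreasing, takes values in $[0,P]$, and is $13B^2$-Lipschitz. A point with gap at most $1$ for $\Phi_s$ has gap at most $\phi(s)-\phi(s')+1$ for $\Phi_{s'}$, whenever $s'\ge s$.

Try to cross each unit interval by one attempt. On failure, restore the previous state and treat the two halves of the interval recursively. Each attempt needs a rank-one change of $\mathcal K$.

Failure requires $\phi$ to fall by more than $p$ on the interval. Thus the depth is $O(\log B)$, and there are at most $P/p$ failures at each depth. The total number of attempts is $N=O(p+(P/p)\log B)$.

*Step 4: Maintaining (13).* Initially set $z_i^2k_i=1+5a$ and invert $\mathcal K$, at cost $O(p\mathcal M)$. After each successful attempt, reset in the same way those $k_i$ that violate (13).

Number the accepted points $z^0,z^1,\dots$, with parameters $s_0<s_1<\cdots$. By (9),
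$$d(z^l,z^{l'})^2\le12\big(\phi(s_l)-\phi(s_{l'})+1\big)\qquad(l<l').$$
The sum of these squared distances over all dyadic index intervals $[l,l']$ is $O((P+N)\log N)$.

Between two resets of $k_i$, the value $\log z_i$ changes by at least $a/3$. That period splits into $O(\log N)$ dyadic intervals. On one of them, coordinate $i$ contributes at least a constant times $1/\log^2N$ to the squared distance. Different resets use different pairs of a coordinate and an interval.

There are therefore $O((P+N)\log^3N)$ resets. Applying them in one batch per accepted point gives the stated cost. ∎

### B. Reducing the Duality Gap

**Proposition 3:** Let $n\ge2$, $m\le n+1$, and $b_1,\dots,b_n\in\mathbb R^m$. For $j=1,\dots,J$, let $w_j>0$ and $B_j\succeq0$. Define
$$M_j(x)=B_j+\sum_ix_ib_ib_i^T,\qquad F(x)=\mu^Tx+\sum_jw_j\log\det M_j(x),$$
and assume that $M_j(u)\succ0$. Put $G_0=\max_i\mu_i-\min_i\mu_i+nm\sum_jw_j$.

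For $0<\varepsilon<G_0$, a randomized algorithm finds $x\in\mathcal S$ with $F(x)\ge\max_{\mathcal S}F-\varepsilon$. Its output is always correct, and its expected cost is $O(\sqrt n\,\mathcal M\,(JL)^{O(1)})$, where $L=\log(3nJG_0/\varepsilon)$.

*Proof:*

*Step 1: The duality gap.* For positive definite matrices $Y=(Y_j)$, put
$$\mathcal L(y,Y)=\mu^Ty+\sum_jw_j\big(\langle Y_j,M_j(y)\rangle-m-\log\det Y_j\big),\qquad\Psi(Y)=\max_{y\in\mathcal S}\mathcal L(y,Y).$$
Write $Y_j=R_jR_j^T$ and $\Delta_j(y)=R_j^TM_j(y)R_j-I$. Then
$$\mathcal L(y,Y)=F(y)+\sum_jw_j\operatorname{tr}\rho(\Delta_j(y)).\tag{14}$$
Hence $\Gamma(x,Y)=\Psi(Y)-F(x)$ bounds the error of $x$. It is jointly convex, and it can be evaluated in $O(Jp\mathcal M)$ operations because $\mathcal L$ is affine in $y$. For $Y_j^0=M_j(u)^{-1}$, the inequality $M_j(y)\preceq nM_j(u)$ gives $\Gamma(u,Y^0)\le G_0$.

For a large absolute constant $c_0$, set
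$$\theta=e^{-c_0L},\qquad\Lambda=8\log(1/\theta),\qquad\gamma=1/(2\Lambda).$$
Replace $F(y)$ by $F((1-\theta)y+\theta u)$. This preserves the form of the problem and the bound $G_0$. By concavity, it lowers the maximum by at most $\theta G_0\le\varepsilon/2$. We may now assume that $M_j(y)\succeq\theta M_j(u)$ on $\mathcal S$, and it suffices to reach $\Gamma\le\varepsilon/2$.

We start at $(u,Y^0)$ and maintain $x\ge\theta u$ and $Y_j\succeq\theta Y_j^0$. Consequently $I+\Delta_j(y)\succeq\theta^2I$ on $\mathcal S$. For $s\ge\theta^2-1$ we have $\rho(s)\le\Lambda\min\{s^2,|s|\}$. It follows that every symmetric splitting $\Delta_j(y)=X+N$ satisfies
$$\operatorname{tr}\rho(\Delta_j(y))\le\Lambda\big(\|X\|_F^2+2\|N\|_*\big).\tag{15}$$
To see this, let $W$ be $\Delta_j(y)$ with its eigenvalues clipped to $[-1,1]$. The left side is at most $\Lambda(2\langle W,X+N\rangle-\|W\|_F^2)$, which gives (15).

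Steps 2–5 describe one *phase*, which starts from a pair with $G=\Gamma(x,Y)>\varepsilon/2$.

*Step 2: A criterion for progress.* For symmetric matrices $E=(E_j)$, define the convex function
$$\Xi(E)=\max_{y\in\mathcal S}\Big[\mathcal L(y,Y)-\sum_jw_j\langle E_j,\Delta_j(y)\rangle\Big]+\frac\gamma2\sum_jw_j\|E_j\|_F^2.$$
Suppose we find $\bar y$, $\bar E$, and $0<\eta\le\gamma/2$ with
$$\Xi(\bar E)\le F(\bar y)+G/2,\qquad\eta\max_j\|\bar E_j\|_{\rm op}\le1/2.\tag{16}$$
Set $x^+=(1-\eta)x+\eta\bar y$ and $Y_j^+=R_j(I-\eta\bar E_j)R_j^T$. Then
$$\mathcal L(y,Y^+)=\mathcal L(y,Y)-\eta\sum_jw_j\langle\bar E_j,\Delta_j(y)\rangle+\sum_jw_j\operatorname{tr}\rho(-\eta\bar E_j).$$
Since $\operatorname{tr}\rho(-\eta\bar E_j)\le\eta^2\|\bar E_j\|_F^2$, we get $\Psi(Y^+)\le(1-\eta)\Psi(Y)+\eta\,\Xi(\bar E)$. Concavity of $F$ now yields
$$\Gamma(x^+,Y^+)\le(1-\eta/2)G.\tag{17}$$

*Step 3: The quadratic models.* Put $\nu=G/(8(2n+Jm\Lambda))$. Call $j$ *heavy* if $w_j\ge\nu$, and *light* otherwise. For light $j$, we always use $E_j=I$ in Step 2. All matrices below are block diagonal over the heavy indices only. Write $\|E\|_w^2=\sum_{j\text{ heavy}}w_j\|E_j\|_F^2$.

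Define the affine function
$$c(y)=\text{const}-\mathcal L(y,Y)+\sum_{j\text{ light}}w_j\operatorname{tr}\Delta_j(y),$$
with the constant chosen so that $\min_{\mathcal S}c=0$. Symmetric matrices $P_0,\dots,P_p$ will be chosen successively. For $r=(r_0,\dots,r_t)$, define $E=E(y,r)$ by
$$w_j\Delta_j(y)=\gamma w_jE_j+\sum_{k\le t}r_k(P_k)_j\qquad(j\text{ heavy}),\tag{18}$$
and put
$$H(y,r)=c(y)+\frac\gamma2\|E(y,r)\|_w^2+\frac12|r|^2,\qquad Q_t(y)=\frac1\nu\min_{r\in\mathbb R^{t+1}}H(y,r).$$
The $Q_t$ are convex quadratics that are nonnegative on $\mathcal S$. Completing the square in $r_t$ shows that $Q_{t-1}-Q_t$ is the square of an affine function.

Let $y_t$ be a centered point for $Q_t-\sum_i\log y_i$. Let $r^t$ be the minimizing $r$ at $y_t$, and put $E^t=E(y_t,r^t)$. Optimality in $r$ gives $r_k^t=\langle P_k,E^t\rangle$. We claim that
$$\Xi(E^t)\le F(y_t)+\Lambda^2\sum_{k\le t}\|P_k\|_*^2+G/8.\tag{19}$$

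The affine function maximized in $\Xi(E^t)$ has gradient $-\nu\nabla Q_t(y_t)$. Therefore (8) and (14) give
$$\Xi(E^t)\le F(y_t)+2n\nu+\sum_jw_j\Big[\operatorname{tr}\rho(\Delta_j(y_t))-\langle E_j^t,\Delta_j(y_t)\rangle+\frac\gamma2\|E_j^t\|_F^2\Big].$$
For a light index, the bracket is $-\log\det(I+\Delta_j(y_t))+\gamma m/2\le m\Lambda$. By (15) and (18), the heavy indices contribute at most
$$\Big(\Lambda\gamma^2-\gamma+\frac\gamma2\Big)\|E^t\|_w^2+\sum_k\big(2\Lambda|r_k^t|\,\|P_k\|_*-(r_k^t)^2\big)\le\Lambda^2\sum_k\|P_k\|_*^2.$$
Since $(2n+Jm\Lambda)\nu=G/8$, this proves (19).

*Step 4: The total movement is small.* By (14), $\sum_jw_j\operatorname{tr}\rho(\Delta_j(x))\le G$. Choose
$$(P_0)_j=\frac{w_j}{8\Lambda\sqrt G}\,\Delta_j(x)^2\big(2I+\Delta_j(x)\big)^{-1}.$$
Then (7) gives $\Lambda^2\|P_0\|_*^2\le G/16$.

At $y=x$ and $r_0=8\Lambda\sqrt G$, we have $\gamma E_j=2\Delta_j(x)(2I+\Delta_j(x))^{-1}$, so (7) gives $\gamma^2\|E\|_w^2\le8G$. The first inequality in (7), together with $\operatorname{tr}\Delta_j(y)\ge-m$, gives $c(x)\le3G+2Jm\nu\le4G$. Also $-\sum_i\log x_i\le n\Lambda$. Consequently,
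$$\nu Q_0(x)-\nu\sum_i\log x_i\le V:=45\Lambda^2G.$$

For heavy $j$ and $y\in\mathcal S$, we have
$$\operatorname{tr}(I+\Delta_j(x))\le2m+2G/\nu,\qquad I+\Delta_j(y)\preceq\frac n\theta\,(I+\Delta_j(x)).$$
Up to a constant, $c(y)=-\mu^Ty-\sum_{j\text{ heavy}}w_j\operatorname{tr}\Delta_j(y)$. As $G_0/\nu\le e^{O(L)}$, it follows that $Q_0\le e^{O(L)}$ on $\mathcal S$. Proposition 2 therefore applies with $y^0=x$, $B=e^{O(L)}$, and $P=V/\nu=O(nJ\Lambda^3)$. This holds however $P_1,\dots,P_p$ are chosen.

Let $V_t\in[0,V]$ be the minimum of $H(y,r)-\nu\sum_i\log y_i$ at stage $t$. The pair $(y_t,r^t)$ has value at most $V_t+\nu$. The midpoint of this pair and $(y_{t-1},(r^{t-1},0))$ has value at least $V_t$. The parallelogram identity then gives
$$\gamma\|E^t-E^{t-1}\|_w^2+(r_t^t)^2\le4(V_{t-1}-V_t)+8\nu.$$
Moreover, $\gamma\|E^t\|_w^2\le2(V+\nu)$. Sum over $t$ and use $w_j\ge\nu$. With $D^2=5V/(\gamma\nu)=O(nJ\Lambda^4)$, we obtain
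$$\|E^t\|_F\le D,\qquad\sum_{t=1}^p\|E^t-E^{t-1}\|_F^2\le D^2,\qquad\sum_{t=1}^p\langle P_t,E^t\rangle^2\le5V.\tag{20}$$

*Step 5: Choosing the remaining matrices.* We now make the average of the $E^t$ small in operator norm. Let $q$ be the least even integer with $q\ge4$ and $2^q\ge Jm$. For a large absolute constant $c_1$, put
$$R=c_1q(\Lambda^2p+D),\qquad S_t=\frac1R\sum_{s=1}^tE^s,\qquad T_t=S_{t-1}+\frac{E^{t-1}}R.$$
At stage $t\ge1$, draw fresh independent vectors $z_1,\dots,z_p$ of independent uniform signs. Let $\hat P_t$ be the symmetric, block-diagonal part of
$$\frac1p\sum_{l=1}^pT_t^{q/2}z_lz_l^TT_t^{q/2-1}.$$
Set $P_t=\sqrt\tau\,\hat P_t$, where $\tau=G/(1440\Lambda^2p)$. Given the past, $\hat P_t$ has mean $T_t^{q-1}$.

Let $t^*$ be the first $t$ with $\|S_t\|_q>1$, or $p$ if there is none. The event $\{t\le t^*\}$ is determined before stage $t$. On this event, (20) shows that $\|T_t\|_q$ and $\|S_t\|_q$ are at most $1+1/q$. Hence $\operatorname{tr}T_t^q\le e$ and, by Hölder's inequality, $\operatorname{tr}T_t^{q-2}\le4e$.

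For a sign vector $z$ we have $\mathbb E|Nz|^4\le3\|N\|_F^4$. By Cauchy–Schwarz, each rank-one summand thus has expected squared norm at most $12e^2<90$, in both the nuclear and Frobenius norms. Taking the symmetric, block-diagonal part increases neither norm. So, given the past and on $\{t\le t^*\}$,
$$\mathbb E\|\hat P_t\|_*^2\le90,\qquad\mathbb E\|\hat P_t-T_t^{q-1}\|_F^2\le90/p.\tag{21}$$

Expand the convex function $S\mapsto\operatorname{tr}S^q$ at $T_t$. By Hölder's inequality, its second derivative at $S$ in direction $N$ is at most $q^2\|S\|_q^{q-2}\|N\|_F^2$. Use Taylor's theorem for $S_t$ and the tangent lower bound for $S_{t-1}$. For $t\le t^*$, this gives
$$\operatorname{tr}S_t^q-\operatorname{tr}S_{t-1}^q\le\frac qR\langle T_t^{q-1},E^t\rangle+\frac{2q^2}{R^2}\|E^t-E^{t-1}\|_F^2.$$
Split the inner product as
$$\langle\hat P_t,E^t\rangle+\langle T_t^{q-1}-\hat P_t,E^{t-1}\rangle+\langle T_t^{q-1}-\hat P_t,E^t-E^{t-1}\rangle,$$
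and sum over $t\le t^*$.

- By (20), the first terms sum to at most $\sqrt{5Vp/\tau}=O(\Lambda^2p)$.
- The second terms have mean zero, because $E^{t-1}$ is known before the signs are drawn.
- By (20), (21), and Cauchy–Schwarz, the third terms have expected sum at most $\sqrt{90}\,D$.

Thus $\mathbb E\operatorname{tr}S_{t^*}^q\le1/4$ when $c_1$ is large. Also $\mathbb E\sum_{1\le t\le t^*}\|P_t\|_*^2\le90\tau p$. Two applications of Markov's inequality show that, with probability at least $1/2$,
$$t^*=p,\qquad\|S_p\|_q\le1,\qquad\Lambda^2\sum_{t=1}^p\|P_t\|_*^2\le G/4.$$

Let $\bar y$ and $\bar E$ be the averages of $y_t$ and $E^t$ over $t=1,\dots,p$. On this event $\|\bar E\|_{\rm op}\le R/p$. By (19), convexity of $\Xi$, and concavity of $F$, condition (16) holds with
$$\eta=\min\{\gamma/2,\ p/(2R)\},\qquad1/\eta=O(q\sqrt J\Lambda^2).$$

*Step 6: The number of phases.* After a phase, check directly that $Y^+\succ0$ and that (17) holds. If the check fails, repeat the phase with new signs. The expected number of trials is at most two.

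After a successful trial, continue from $(1-\theta)(x^+,Y^+)+\theta(u,Y^0)$. This pair satisfies the lower bounds of Step 1. For $c_0$ large we have $\theta G_0\le\eta\varepsilon/8$, so its duality gap is at most $(1-\eta/4)G$. Therefore $O(L/\eta)$ successful phases suffice.

*Step 7: The cost of a phase.* Put $b_{ij}=R_j^Tb_i$, so that
$$\Delta_j(y)=(R_j^TB_jR_j-I)+\sum_iy_ib_{ij}b_{ij}^T.$$
Forming these data, $P_0$, and $Q_0$ costs $O(Jp\mathcal M)$. In particular, the Hessian of $H$ in $y$ has entries $\gamma^{-1}\sum_{j\text{ heavy}}w_j(b_{ij}^Tb_{i'j})^2$.

For $t\ge1$, store each block of $P_t$ by two factors with $2p$ columns each. Placed side by side, the factors of all stages have $O(p^2)=O(n)$ columns per block.

The new coefficients of $H$ at stage $t$ are weighted sums of the inner products of $(P_t)_j$ with the following matrices: the $b_{ij}b_{ij}^T$, the matrix $R_j^TB_jR_j-I$, and the $(P_k)_j$ for $k\le t$. Products of the stored factors give all of them in $O(J\mathcal M)$ operations. Eliminating $r$, which gives $Q_t$ and later $r^t$, costs a further $O(n^2)$.

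We never form $E^t$ or $T_t$ explicitly. Each of their blocks is a known linear combination of the matrices just listed. Multiplying $T_t$ by $p$ vectors therefore costs $O(J\mathcal M)$, and the factors of $P_t$ cost $O(qJ\mathcal M)$.

Proposition 2 supplies all the $y_t$ in $O(p\mathcal M(JL)^{O(1)})$ operations. Forming $\bar E$ and carrying out the check cost $O(Jp\mathcal M)$. A phase thus costs $O(p\mathcal M(JL)^{O(1)})$, and the proposition follows from Step 6. ∎

## V. CONCLUSION

The semidefinite program of [1] can be solved to high accuracy in a nearly cubic expected number of real operations, and in about $n^{2.545}$ with fast multiplication. No assumption on the mean or the covariance is needed for accuracy in the objective value. For positive definite covariance, the condition number enters the cost of the choice probabilities only through its logarithm.

These are bounds in exact arithmetic, and their constants and logarithmic factors are large. We have not studied rounding errors or practical performance. It remains open whether the randomization can be removed, and whether the cost can be brought down to that of a few square matrix multiplications.

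## REFERENCES

[1] V. K. Mishra, K. Natarajan, H. Tao, and C.-P. Teo, "Choice prediction with semidefinite optimization when utilities are correlated," *IEEE Trans. Autom. Control*, vol. 57, no. 10, pp. 2450–2463, 2012.

[2] P. Boyle and X. S. Lin, "Bounds on contingent claims based on several assets," *J. Financial Econ.*, vol. 46, 1997.

[3] K. Natarajan and C.-P. Teo, "On reduced semidefinite programs for second order moment bounds with applications," *Math. Program.*, vol. 161, 2017.

[4] S. D. Ahipaşaoğlu, X. Li, and K. Natarajan, "A convex optimization approach for computing correlated choice probabilities with many alternatives," *IEEE Trans. Autom. Control*, vol. 64, no. 1, pp. 190–205, 2019.

[5] Y. T. Lee, A. Sidford, and S. C. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," in *Proc. FOCS*, 2015.

[6] K. M. Anstreicher, "Improved complexity for maximum volume inscribed ellipsoids," *SIAM J. Optim.*, vol. 13, 2002.

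[7] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.

[8] Z. Song and R. Zhang, "A matrix Lee-Sidford barrier and faster semidefinite programming," arXiv:2611.30757, 2026.

[9] "Semidefinite programming faster than $n^{3.5}$," arXiv:2612.33657, 2026.

[10] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith-Winograd tensor," in *Proc. SODA*, 2018, arXiv:1708.05622.

[11] P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," in *Proc. STOC*, 2011.

[12] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

[13] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," in *Proc. STOC*, 2007.

[14] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, 1984.

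[15] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," in *Proc. STOC*, 2019.

[16] Y. T. Lee and S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734, 2021.

[17] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, vol. 56, 2014.

[18] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. Woodruff, "Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness," in *Proc. ITCS*, 2018.

[19] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, vol. 65, 2018.
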